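# Dominating sets on regular trees of large degree: the exact uniqueness threshold, quasi-periodic states, and a transition that finite graphs do not see

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model in which a dominating set of size $k$ has weight $\lambda^k$, with $\lambda=e^{-\beta}$, on the $d$-regular tree. For all sufficiently large $d$ we prove three results.

1. The Gibbs measure is unique if and only if $\lambda\ge\lambda_u(d)$. This is an explicit algebraic number, and $d\lambda_u=\ln d+\ln\ln d-1+o(1)$.
2. For uncountably many $\lambda$ just below $\lambda_u$, there are Gibbs measures whose density oscillates with an irrational period slightly less than four.
3. Uniqueness among automorphism-invariant Gibbs measures has a different threshold, $d\lambda=\ln d-\ln\ln d+o(1)$. Above it, the replica symmetric free energy is exact on every locally tree-like sequence of $d$-regular graphs.

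Non-uniqueness for $\lambda<\lambda_u(d)$ is proved for every $d\ge3$.

## 1 Introduction

A vertex set is dominating if every vertex belongs to it or has a neighbour in it. Zhao, Habibulla and Zhou [2] treated the minimum dominating set problem as a spin model and derived its belief propagation (BP) equation. Habibulla [1] then located the clustering and condensation transitions on random regular graphs by population dynamics. Both works start by iterating BP to a fixed point, which suggests three questions.

1. At what temperature does the regular tree begin to remember its boundary condition?
2. What order appears there?
3. Can that order change the free energy of a finite, locally tree-like regular graph?

For independent sets the answers are classical. The threshold is Kelly's [3], the order has period two, and bipartite graphs realize it [4]. Exact thresholds are also known for colourings [5] and, at large degree, for the antiferromagnetic Potts model [6]. For dominating sets, the closest rigorous work I know is [7]. It approximately counts them at $\lambda=1$ on regular graphs of degree at least 199, by viewing their complements as hypergraph independent sets. I know of no earlier determination of either threshold found here.

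The answers for domination are different because the linearized BP map is a scaled rotation. The fixed point loses stability through a pair of complex eigenvalues, and no extreme pair of boundary conditions is available to compare with. Modulated phases of this kind were found by Vannimenus [8] for Ising models with competing interactions. Modulation instabilities and crystalline solutions also occur in the cavity analysis of lattice glasses [9]. Here we prove, for large $d$, that the instability is the exact threshold over *all* boundary conditions, and that the answer to the third question is no.

Section 2 recalls the BP equation and finds the instability. Section 3 answers the first two questions (Theorems 1 and 2), and Section 4 answers the third (Theorems 3 and 4). Section 5 discusses what remains open. Appendix A relates Gibbs measures to BP fixed points.

## 2 Replica Symmetry

### 2.1 Messages and Gibbs measures

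For a finite graph $G$, let $Z_G=\sum_S\lambda^{|S|}$, summed over dominating sets $S$. Write $c_i=1$ if $i$ is occupied and $c_i=0$ otherwise. A *Gibbs measure* on the $d$-regular tree $\mathbb T_d$ is a law on dominating sets with the following property: given the configuration outside a finite set, each dominating completion has probability proportional to $\lambda^{\sum c_i}$. It is *invariant* if every automorphism preserves it. Throughout, $d\ge3$ and $K=d-1$.

The BP message $p_{i\to j}^{(c_i,c_j)}$ of [1, Eq. (2)] can be normalized as
$$p^{(1,0)}=p^{(1,1)}=a,\qquad p^{(0,1)}=1,\qquad p^{(0,0)}=1-b .$$
A *message* is therefore a pair $m=(a,b)$ with $a>0$ and $0\le b\le1$. Put
$$g=1+a-b,\qquad x=\frac ag,\qquad u=\frac bg,\qquad y=1-x,\qquad w=1+u .$$
The BP equation becomes
$$a_{i\to j}=\lambda\prod_{k\in\partial i\setminus j}w_{k\to i},\qquad b_{i\to j}=\prod_{k\in\partial i\setminus j}y_{k\to i}.\tag{1}$$
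Let $A_i$ and $B_i$ be the same expressions with the products taken over all of $\partial i$. The odds that $i$ is occupied are $A_i/(1-B_i)$.

We have $1\le w\le(1-b)^{-1}$ and $y=(1+a/(1-b))^{-1}$. Hence four rounds of (1) bring all messages into the box $\Omega=[\lambda,a_+]\times[b_-,b_+]$, where
$$b_+=(1+\lambda)^{-K},\qquad a_+=\lambda(1-b_+)^{-K},\qquad b_-=\Big(1+\frac{a_+}{1-b_+}\Big)^{-K}.\tag{2}$$
The update preserves this box. Appendix A proves the following version of the standard boundary-law correspondence [10].

**Lemma 1.** *Each fixed point $\mathbf m$ of (1) on $\mathbb T_d$ defines a Gibbs measure $\nu_{\mathbf m}$, and distinct fixed points define distinct measures. Every Gibbs measure is a mixture of the $\nu_{\mathbf m}$. For an invariant Gibbs measure, the random fixed point $\mathbf m$ can be taken to have an invariant law.*

### 2.2 The uniform solution and its instability

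Let $T(a,b)=(\lambda w^K,y^K)$ be the update with equal inputs. It is injective, since $1-x+u=1/g$. In the coordinates $(\ln a,\ln b)$, equation (1) says that **the output is the average of the $T$-images of the $K$ inputs**. In these coordinates the Jacobian of $T$ is
$$K\begin{pmatrix}-\dfrac{xb}{1+a}&u\\[2mm]-x&-\dfrac{xb}{1-b}\end{pmatrix}.\tag{3}$$
Its determinant and trace are
$$D=\frac{K^2ab}{g(1+a)(1-b)},\qquad \mathrm{tr}=-\frac{D(1+g)}K.\tag{4}$$

At a fixed point of $T$ we have $b=y^K$, $g=(1-y^K)/y$ and $a=(1-y)g$. Therefore
$$\lambda=\frac{(1-y)(1-y^K)}{y}\Big(1+\frac{y^{d}}{1-y^K}\Big)^{-K},\tag{5}$$
$$D=\frac{K^2}{\big(\sum_{j=0}^{K-1}y^{-j}\big)\big(y^{-2}-y^{K-2}+y^{K-1}\big)}.\tag{6}$$
The right side of (5) decreases from $\infty$ to $0$ on $(0,1)$. So $T$ has exactly one fixed point $m_*$. A star marks values at this point, $\nu_*$ is its Gibbs measure, and $D$ will always mean (6).

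Both factors in the denominator of (6) decrease, so $D$ increases from $0$ to $K$ as $y$ increases. **Define $\lambda_u(d)$ as the value of (5) at the unique $y$ with $D=1$.** Then $D>1$ exactly when $\lambda<\lambda_u$.

Since $1+g\le2/y$ and $1-y^K+y^{d}\ge3/4$,
$$\frac{\mathrm{tr}^2}{4D}\le\frac{D}{K^2y^2}\le\frac4{3K}<1 .$$
The eigenvalues at $m_*$ are thus non-real. We write them as $\sqrt D\,e^{\pm i\theta}$ with $0<\theta<\pi$.

**Proposition 2.** *Let $d\ge3$ and $\lambda<\lambda_u(d)$. Then $\mathbb T_d$ has uncountably many Gibbs measures. On any $d$-regular graph, parallel iteration of (1) fails to converge from every uniform start other than $m_*$.*

*Proof.* The point $m_*$ is repelling, so every nearby $m$ has a backward orbit. Root the tree and let each vertex at depth $h\ge1$ send $T^{-h}(m)$ towards the root. Define the opposite messages by (1), working outwards. This gives a different fixed point for each $m$, and Lemma 1 applies.

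A convergent forward orbit of $T$ must tend to $m_*$. As $m_*$ is repelling, the orbit must hit it. By injectivity it then started there. ∎

**Table 1.** Numerical values of $\beta_u=-\ln\lambda_u$, with the clustering point $\beta_d$ reported in [1].

| degree | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| $\beta_u$ | 2.76 | 1.95 | 1.64 | 1.44 |
| $\beta_d$ | 8.06 | 7.81 | 7.90 | 8.76 |

## 3 The Uniqueness Transition

We first find the limit of $T$ at large degree. We then control all boundary conditions up to and including $\lambda_u$. Finally we describe the states just beyond it. Limits are taken along sequences of pairs $(d,\lambda)$ with $d\to\infty$.

### 3.1 The large degree limit

Define
$$\tau=K^2\lambda(1+\lambda)^{-d},\qquad \sigma=Kx_*,\qquad X=\sigma\ln\frac a{a_*},\qquad Y=\ln\frac b{b_*}.$$
The averaging rule also holds in the coordinates $(X,Y)$.

**Lemma 3.** *Suppose $\lambda\ge1/K$ and $\tau\to\kappa e^\kappa$, where $0\le\kappa<\infty$. Then $\sigma\to\infty$, $Kb_+\to0$ and $D\to\kappa$. In the coordinates $(X,Y)$ the box $\Omega$ stays bounded, and*
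$$T(X,Y)\longrightarrow\big(\kappa(e^Y-1),\,-X\big)\tag{7}$$
*with all derivatives, uniformly on bounded sets.*

*Proof.* Put $\ell=\lambda/(1+\lambda)$, so that $\tau=(K\ell)(Kb_+)$. Since $\tau\ge\frac12Ke^{-K\lambda}$ and $\tau$ is bounded, $K\ell\to\infty$ and $Kb_+\to0$. Thus $a_+/\lambda\to1$ and $\sigma\sim K\ell$. By (2), both side lengths of $\Omega$ are $O(K\ell\cdot Kb_+)=O(1)$.

We claim that $K^2x_*u_*\to\kappa$. This quantity is at most $(1+o(1))\tau$, which settles the case $\kappa=0$. If $\kappa>0$, then $\lambda\to0$, and the fixed point equation gives
$$\ln\frac{b_+}{b_*}=K\ln\Big[1+\ell\Big(\frac{(1+u_*)^K}{1-b_*}-1\Big)\Big]\sim K^2x_*u_*\sim\tau\,\frac{b_*}{b_+}.$$
So every limit point $k$ of $K^2x_*u_*$ satisfies $ke^k=\kappa e^\kappa$. This proves the claim, and (4) gives $D\to\kappa$.

On bounded sets of complex $(X,Y)$ we have $a/a_*\to1$, $g/g_*\to1$ and $Kb\to0$. In the new coordinates the diagonal entries of (3) tend to zero. The other entries are $K^2x_*u\to\kappa e^Y$ and $-x/x_*\to-1$. Since $T(0)=0$, Cauchy's estimates give (7). ∎

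The function $\tau$ decreases for $\lambda\ge1/K$. Applying the lemma with $\tau=e\pm\varepsilon$ shows that $\lambda_u\ge 1/K$ for large $d$ and that $\tau(\lambda_u)\to e$. Equivalently,
$$d\lambda_u=\ln d+\ln\ln d-1+o(1).\tag{8}$$

When $\kappa=1$ the linear part of (7) is a quarter turn, so the nonlinear terms decide stability. Put $U=2(1-e^{-X/2})$ and $V=2(e^{Y/2}-1)$. Then $e^Y-1=V+V^2/4$, and the limit map becomes
$$(U,V)\mapsto\big(V-V^3/12+O(V^4),\,-U\big).\tag{9}$$

For finite $d$ we make two further changes of coordinates, writing $z=U+iV$. A linear change tending to the identity turns the linear part into multiplication by $\xi=\sqrt De^{-i\theta}$, where $\xi\to-i$. A quadratic change then removes the quadratic terms. It too tends to the identity, because those terms tend to zero by (9), while the divisors $\xi^j\bar\xi^k-\xi$ with $j+k=2$ tend to $\pm1+i$.

Keeping the names $U,V,z$, we obtain
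$$T(z)=\sqrt D\,e^{-i\theta}z+C(z)+O(|z|^4),\qquad C\longrightarrow(-V^3/12,\,0).\tag{10}$$
Here $C$ is a homogeneous cubic map. The expansion is uniform on a fixed neighbourhood of $0$.

### 3.2 The exact threshold

Combining averaging coordinates with convexity in a large degree limit is an idea used in [6]. Here the convex sets are the sublevel sets of a quartic function adapted to (10).

**Theorem 1.** *There is $d_0$ such that, for $d\ge d_0$, the Gibbs measure on $\mathbb T_d$ is unique if and only if $\lambda\ge\lambda_u(d)$. In that case parallel iteration of (1) converges to $m_*$ on every $d$-regular graph, from every start.*

*Proof.* Let $\Omega_0=\Omega$, and let $\Omega_{h+1}$ be the set of outputs of (1) with inputs in $\Omega_h$. These compact sets decrease to a set $R$ containing $m_*$. By compactness and the averaging rule,
$$R\subseteq\operatorname{conv}T(R)\tag{11}$$
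in the coordinates $(X,Y)$. By Lemma 1 and Proposition 2, it suffices to show that $R=\{0\}$ when $\lambda\ge\lambda_u$ and $d$ is large.

Suppose this fails along a sequence. Then $D\le1$, and on a subsequence Lemma 3 applies with $\kappa\le1$.

*The sets $R$ shrink to $0$.* Pass to a subsequence on which their bounding rectangles converge to $[X_-,X_+]\times[Y_-,Y_+]$. This rectangle contains $0$. By (7) and (11),
$$X_+\le\kappa(e^{Y_+}-1),\quad X_-\ge\kappa(e^{Y_-}-1),\quad Y_+\le-X_-,\quad Y_-\ge-X_+ .$$
With $f(Y)=1-e^Y$, these give $Y_+\le f(Y_-)$ and $Y_-\ge f(Y_+)$. Hence $Y_+\le f(f(Y_+))$. But $f(f(0))=0$, and
$$(f\circ f)'(Y)=\exp(1+Y-e^Y)<1\qquad(Y\ne0).$$
So $Y_+=0$, and then all four endpoints vanish.

*Near $0$ a convex function decreases.* If $\kappa<1$, choose $r\in(\kappa,1)$ and set $W=\max(|X|/r,|Y|)$. By (7), $W(Tz)<W(z)$ on a fixed punctured neighbourhood of $0$, for large $d$.

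If $\kappa=1$, use the coordinates of (10) and set
$$W=U^2+V^2+\tfrac1{24}(U^4-V^4).$$
Then
$$W(Tz)-W(z)=(D-1)|z|^2-\tfrac1{12}(U^4+V^4)+o(1)|z|^4+O(|z|^5).$$
Since $D\le1$, this is again negative on a fixed punctured neighbourhood. As a function of $(X,Y)$, $W$ has Hessian tending to $2I$ at the origin and uniformly bounded third derivatives. It is therefore convex on a fixed ball.

In both cases, (11) and $R\neq\{0\}$ give, for large $d$,
$$\max_RW\le\max_{T(R)}W<\max_RW .$$
This is a contradiction. ∎

### 3.3 Quasi-periodic states

Now let $D=1+2\mu/d$, with $\mu$ in a compact subset of $(0,2\sqrt2)$. By monotonicity and Lemma 3 we have $\tau\to e$, so (10) holds. By (4), $\theta=\pi/2+(1+o(1))/K$.

Rescale by $z=\sqrt{24/K}\,\zeta$, and now write $\zeta=(U,V)$. With $J(U,V)=(V,-U)$, equation (10) reads
$$T\zeta=J\Big[\zeta+\frac1K\big(\mu\zeta+J\zeta-(0,2V^3)+o(1)\big)\Big].$$
Composing four times averages the cubic term over the powers of $J$. So $T^4$ is, up to $o(1/K)$, an Euler step of length $4/K$ for
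$$\dot U=\mu U+V-U^3,\qquad\dot V=\mu V-U-V^3.\tag{12}$$
This is an instance of the flow approximation at a 1:4 resonance [11]. With $L=4\lfloor K/4\rfloor$, the map $T^L$ converges to the time-one map of (12), with all derivatives on bounded sets.

In polar coordinates, with $\rho=U^2+V^2$,
$$\dot\rho=2\mu\rho-\tfrac12\rho^2(3+\cos4\varphi),\qquad\dot\varphi=-1+\tfrac14\rho\sin4\varphi .$$
A nonzero equilibrium requires $\mu\sin4\varphi-\cos4\varphi=3$, which is impossible for $\mu<2\sqrt2$.

The annulus $\mu\le\rho\le2\mu$ is forward invariant and contains every periodic orbit. By the Poincaré–Bendixson theorem it contains at least one. Every periodic orbit surrounds the origin, and the divergence $2\mu-3\rho$ is negative on the annulus. So the periodic orbit is unique, hyperbolic and attracting. By uniqueness it is $J$-invariant. Its period $P(\mu)$ is analytic in $\mu$.

For small $\mu$, the orbit satisfies
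$$d\rho/d\varphi=-2\mu\rho+\tfrac12\rho^2(3+\cos4\varphi)+O(\mu^3).$$
Averaging shows that its mean is $\bar\rho=4\mu/3+O(\mu^2)$. Integrating gives $\rho=\bar\rho+\frac18\bar\rho^2\sin4\varphi+O(\mu^3)$. Hence
$$P(\mu)=\int_0^{2\pi}\frac{d\varphi}{1-\frac14\rho\sin4\varphi}=2\pi\Big(1+\frac{\mu^2}{12}+O(\mu^3)\Big).$$
By analyticity, $P$ is not constant on any interval.

Fix a level function $h:\mathbb T_d\to\mathbb Z$ such that each vertex has one neighbour a level above it and $K$ neighbours a level below.

**Theorem 2.** *Let $I\subset(0,2\sqrt2)$ be a compact interval of positive length, and let $d\ge d_0(I)$. For uncountably many $\mu\in I$, the model with $D=1+2\mu/d$ has a Gibbs measure satisfying*
$$\Pr(c_v=1)=F(\omega h(v))\quad\text{for all }v.$$
*Here $F$ is continuous, nonconstant and 1-periodic, and $\omega$ is irrational, with*
$$\omega=\frac14+\frac{1+o(1)}{d\,P(\mu)}.\tag{13}$$

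*Proof.* We use the persistence theorem for normally hyperbolic manifolds [12], in the following form. A smooth map sufficiently $C^3$-close to the time-one map near a hyperbolic attracting cycle has a nearby invariant $C^2$ circle. This circle depends continuously on the map and is the maximal invariant set in a fixed neighbourhood.

Let $\Gamma$ be this circle for $T^L$. The set $T(\Gamma)$ is also $T^L$-invariant. It lies in the same neighbourhood, because $T\to J$. So $T$ restricts to an orientation-preserving diffeomorphism of $\Gamma$.

Its clockwise rotation number $\omega$ is continuous in $\mu$. Comparing $L$ steps with the flow gives $L(\omega-\frac14)\to1/P(\mu)$, which is (13). Since $P$ is nonconstant on $I$, for large $d$ the number $\omega$ takes uncountably many irrational values. For each of them, Denjoy's theorem conjugates $T|_\Gamma$ to the rotation by $\omega$.

Choose $m\in\Gamma$ and let vertices at level $h$ send $m_h=T^h(m)$ upwards. Let them send $\psi(m_h)$ downwards, where, in the coordinates $(X,Y)$,
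$$\psi(m)=\frac{(K-1)m+T(\psi(Tm))}K .$$
By (7), the right side is a contraction on continuous maps from $\Gamma$ to the unit disc. So a continuous solution $\psi$ exists, and these messages satisfy (1).

The occupation probability at level $h$ is now a continuous function of $m_h$, which defines $F$. Its log-odds equal $\ln a_*+X(m_h)/\sigma+O(1/K)$. On $\Gamma$ the coordinate $X$ varies by order $K^{-1/2}$, while $\sigma=O(\ln K)$. Hence $F$ is nonconstant. ∎

## 4 Invariant Measures and Finite Graphs

The states above single out a direction in the tree, whereas local limits of finite graphs are invariant. We first show that invariant uniqueness survives beyond $\lambda_u$. We then construct a crystal that ends it.

### 4.1 The Bethe free energy as a saddle

BP fixed points are stationary points of the Bethe free energy [13]. We look for variables in which this functional is concave–convex.

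At a fixed point, define
$$p_i=\frac{A_i}{1+A_i-B_i},\qquad q_i=\frac{B_i}{1+A_i-B_i}.$$
Thus $p_i$ is the occupation probability, and $(A_i,B_i)=(p_i,q_i)/(1-p_i+q_i)$.

Consider an edge $ij$, with message $(a,b)$ from $i$ and message $(a',b')$ from $j$. Primes will refer to $j$. Put $N=gg'+ab'+a'b$. From $A_i=aw'$ and $B_i=by'$ we get
$$p=\frac{a(1+a')}N=\frac{\partial\ln N}{\partial\ln a},\qquad q=\frac{b(1-b')}N=-\frac{\partial\ln N}{\partial\ln b},\tag{14}$$
and likewise for $p',q'$.

The map $(a,b,a',b')\mapsto(p,q,p',q')$ does not depend on $d$ or $\lambda$, and its derivative at $0$ is the identity. It has an analytic inverse on a fixed cube around $0$. On the positive part of that cube, consider the form
$$\ln w'\,dp-\ln y'\,dq+\ln w\,dp'-\ln y\,dq' .\tag{15}$$
This form is closed. To see this, substitute $\ln w'=\ln A-\ln a$ and $\ln y'=\ln B-\ln b$, and similarly at the other endpoint. The form $\ln A\,dp-\ln B\,dq$ is closed by direct differentiation. The form
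$$\ln a\,dp-\ln b\,dq+\ln a'\,dp'-\ln b'\,dq'$$
is, by (14), the differential of the Legendre transform of $\ln N$.

So (15) equals $d\Phi_1$ for a function $\Phi_1(p,q,p',q')$ that is symmetric in the two endpoints. Define $\Phi_0(p,q)$, up to a constant, by
$$\partial_p\Phi_0=\ln\lambda-\ln A,\qquad\partial_q\Phi_0=\ln B .$$
The definitions of $A_i$ and $B_i$ now say that
$$\nabla_{(p_i,q_i)}\Big[\Phi_0(p_i,q_i)+\sum_{j\in\partial i}\Phi_1(p_i,q_i,p_j,q_j)\Big]=0.\tag{16}$$

The analytic function $\ln w'$ vanishes when $q'=0$, and $\ln y'$ vanishes when $p'=0$. Consequently, with absolute constants:

- the second derivatives of $\Phi_1$ in $(p,p')$ are $O(q+q')$;
- the second derivatives of $\Phi_1$ in $(q,q')$ are $O(p+p')$;
- $\partial_p^2\Phi_0\le-1/p$ and $\partial_q^2\Phi_0\ge1/q-2$.

**Theorem 3.** *Let $\delta>0$, $d\ge d_0(\delta)$ and $d\lambda\ge\ln d-\ln\ln d+\delta$. Then $\nu_*$ is the only invariant Gibbs measure, and $m_*$ is the only BP fixed point on any finite $d$-regular graph. If $G_n$ are $d$-regular graphs on $n$ vertices converging locally to $\mathbb T_d$, then*
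$$\frac1n\ln Z_{G_n}\longrightarrow\ln\big(1+\lambda w_*^d-y_*^d\big)-\frac d2\ln\big(1+2(1-y_*)(w_*-1)\big).\tag{17}$$

The right side is $-\beta$ times the replica symmetric free energy density of [1].

*Proof.* We show that every invariant random fixed point equals $m_*$. By Theorem 1 we may assume $\lambda\le\lambda_u$. Then (2) and (8) give
$$Kb_+\le(e^{-\delta}+o(1))\ln d,\qquad a_+\le d^{\,e^{-\delta}-1+o(1)}.$$
So $a_+$, $b_+$ and $d\,a_+b_+$ all tend to zero. By (14), every fixed point has $0<p_i\le2a_+$ and $0<q_i\le2b_+$, and the construction above applies.

For $s,t\in[0,1]$, put $p_i^s=p_*+s(p_i-p_*)$ and $q_i^t=q_*+t(q_i-q_*)$. Fix an edge $ij$ and define
$$\phi(s,t)=\mathbb E\Big[\Phi_0(p_i^s,q_i^t)+\frac d2\,\Phi_1(p_i^s,q_i^t,p_j^s,q_j^t)\Big].$$
Invariance lets us exchange $i$ with $j$ and average over the neighbours of $i$. So (16) gives $\nabla\phi=0$ at both $(0,0)$ and $(1,1)$. The derivative bounds give
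$$\partial_s^2\phi\le-\Big(\frac1{2a_+}-O(db_+)\Big)\mathbb E(p_i-p_*)^2,$$
$$\partial_t^2\phi\ge\Big(\frac1{2b_+}-2-O(da_+)\Big)\mathbb E(q_i-q_*)^2 .$$
Both brackets are positive for large $d$. Hence $\phi$ is concave in $s$ and convex in $t$, and
$$\phi(1,0)\le\phi(0,0)\le\phi(0,1)\le\phi(1,1)\le\phi(1,0).$$
Equality holds throughout, which forces $p_i=p_*$ and $q_i=q_*$ almost surely. Inverting (14), all messages equal $m_*$.

Lemma 1 now gives invariant uniqueness. A fixed point on a finite graph lifts, through a uniformly random covering map from $\mathbb T_d$, to an invariant random fixed point. So it also equals $m_*$.

Every local limit of the Gibbs measures on $G_n$ is an invariant Gibbs measure, and so equals $\nu_*$. Thus the derivative of $n^{-1}\ln Z_{G_n}$ in $\ln\lambda$ tends to $p_*$, at $\lambda$ and at every larger activity.

The right side of (17) is stationary in $(w,y)$ at the fixed point, so its derivative in $\ln\lambda$ is also $p_*$. As $\lambda\to\infty$ it equals $\ln\lambda+o(1)$. The left side does too, uniformly in $n$, because $\lambda^n\le Z_{G_n}\le(1+\lambda)^n$. Integration proves (17). ∎

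### 4.2 The crystal solution

A *perfect code* is a vertex set that meets every closed neighbourhood exactly once. The preimage of one vertex under a uniformly random covering map $\mathbb T_d\to K_{d+1}$ is an invariant random perfect code. We look for a fixed point in which the code is almost fully occupied.

**Theorem 4.** *Let $\delta>0$, $d\ge d_0(\delta)$ and $0<d\lambda\le\ln d-\ln\ln d-\delta$. Then there is an invariant Gibbs measure different from $\nu_*$.*

*Proof.* Set
$$\eta=(\ln d)^{-2},\qquad\lambda'=(1+\eta)\lambda,\qquad r=(1+\lambda')^{-d},$$
$$M=\lambda(1-r)^{-K},\qquad\varepsilon=(1+\lambda)^{-(K-1)}/M .$$
Then $Kr\ge(e^\delta-o(1))\ln d$ and $K\varepsilon\sim Kr/M$.

If $\lambda\ge1/d$, then $M\ge e^{Kr}/d$, so $Kr/M\le d^{1-e^\delta+o(1)}$. If $\lambda<1/d$, then $1-r\le\min(d\lambda',0.7)$, so $M\ge0.7^{-(K-1)}/(2d)$. In both cases
$$M^{-1}+K\varepsilon=o(\eta).\tag{18}$$

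*Construction.* We use three messages: $m_1$ leaves a code vertex, $m_2$ enters one, and $m_3$ joins two other vertices. Equation (1) becomes
$$m_2=T(m_3),\qquad m_1=T(m_2),\qquad m_3=\big(\lambda w_1w_3^{K-1},\,y_1y_3^{K-1}\big).$$
Start with $m_3$ in the compact convex set
$$Q=\{(a,b):0\le b\le\varepsilon,\ \lambda\le a\le\lambda'(1-b)\}.$$
Then $w_3\le(1-\varepsilon)^{-1}$ and $(1+\lambda')^{-1}\le y_3\le(1+\lambda)^{-1}$. By (18), $a_2\le\lambda'$. Therefore
$$w_2=\Big(1-\frac{b_2}{1+a_2}\Big)^{-1}\ge\frac1{1-r}.$$
It follows that $a_1\ge M$, so $w_1\le1+1/M$ and $y_1\le1/M$.

The updated $m_3$ thus has $a\ge\lambda$, $b\le\varepsilon$ and
$$\frac a{1-b}\le\lambda(1+1/M)(1-\varepsilon)^{-K}\le\lambda'.$$
It lies in $Q$, and Brouwer's theorem gives a fixed point. Averaging its measure over the random code gives an invariant Gibbs measure.

*Comparison with $\nu_*$.* A vertex outside the code has occupation odds $a_3w_3/(1-b_3y_3)\le(1+2\eta)\lambda$. The code has density $1/(d+1)$. So the occupation odds $o_c$ in the averaged measure satisfy
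$$o_c\le\frac1d+(1+3\eta)\lambda .$$

Under $\nu_*$ the odds are $o_*=(1+a_*)/S$, where $S=\sum_{j<d}y_*^j$. Convexity in $j$ gives $S+y_*^d\le\frac{d+1}2(1+y_*^d)$. Since $y_*^d=1-x_*S$, we obtain
$$o_*\ge\max\Big(x_*,\ \frac1d+\frac K{2d}x_*\Big).$$

If $x_*\ge(\ln d)/d$, then $d\,o_c\le1+d\lambda+o(1)<\ln d\le d\,o_*$.

Otherwise $Kb_*\ge1-o(1)$ and $a_*\le(1+o(1))x_*$. Since $w\ge\exp(b/(1+a))$, this gives
$$\lambda=a_*w_*^{-K}\le(e^{-1}+o(1))x_* .$$
As $e^{-1}<1/2$, again $o_c<o_*$. The two measures therefore differ. ∎

## 5 Discussion

At large degree the model has two separate thresholds on the tree:

| $d\lambda$, up to $o(1)$ | Gibbs measure | Invariant Gibbs measure |
|---|---|---|
| above $\ln d+\ln\ln d-1$ | unique | unique |
| between the two values | not unique | unique |
| below $\ln d-\ln\ln d$ | not unique | not unique |

The sign pattern in (3) explains the middle row. A need for domination raises the occupation of neighbours, while occupation lowers their need. Along a chosen direction in the tree, this feedback produces a rotating wave. When both directions of an edge carry equal weight, it produces a saddle with one stationary point. In particular, the limit (17) is analytic across $\lambda_u$, even on bipartite graphs.

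The proof of Theorem 1 uses compactness and gives no value of $d_0$. For small $d$, including the entries of Table 1, only non-uniqueness for $\lambda<\lambda_u$ is proved. Whether $\lambda_u$ is exact for every $d\ge3$ remains open. Theorem 4 does not show that the crystal carries most of the weight on any finite graph, so (17) may hold at still lower temperatures.

## Appendix A. Proof of Lemma 1

Let $\mathbf m$ be a fixed point and $S$ a finite subtree. For $k$ in the outer boundary $\partial S$, let $i(k)$ be its neighbour in $S$. Give configurations on $S\cup\partial S$ probabilities proportional to
$$\prod_{i\in S}\lambda^{c_i}\mathbf 1\{i\text{ is dominated}\}\prod_{k\in\partial S}p_{k\to i(k)}^{(c_k,c_{i(k)})}.\tag{A.1}$$
By (1) these laws are consistent as $S$ grows. They define a measure $\nu_{\mathbf m}$. Taking $S$ to contain a given finite set and its neighbours shows that $\nu_{\mathbf m}$ is Gibbs.

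The measure determines the messages. Given $c_i=1$, the odds that a neighbour $k$ is occupied are $a_{k\to i}$. Given that $c_i=0$ and another specified neighbour is occupied, they are $a_{k\to i}/(1-b_{k\to i})$.

Now let $\nu$ be any Gibbs measure, and condition on the configuration outside the ball of radius $n$. Summing over subtrees gives weights of the form $(a,a,1,1-b)$ on the directed edges within radius $n-1$. The normalization is possible, and $a>0$, because occupying all remaining free vertices is always allowed.

These messages satisfy (1) in the interior, so they lie in $\Omega$ except within a bounded distance of the boundary. On interior subtrees the conditional law has the form (A.1).

By backward martingale convergence, the conditional laws converge almost surely to $\nu(\cdot\mid\mathcal T)$, where $\mathcal T$ is the tail $\sigma$-field. By compactness of $\Omega$, a subsequence of the messages converges to a fixed point $\mathbf m$. Hence $\nu(\cdot\mid\mathcal T)=\nu_{\mathbf m}$. The odds above express $\mathbf m$ as a measurable, equivariant function of this conditional law. Since automorphisms preserve $\mathcal T$, the law of $\mathbf m$ is invariant whenever $\nu$ is. ∎
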